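# The Landauer Cost of Repeated Floating-point Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, inference with an invertible model erases no information. In floating-point arithmetic, rounding can send distinct inputs to one output. We determine how this loss accumulates when a Gaussian input passes through $L$ correctly rounded multiplications. At high precision, every sequence of $b$-bit weights other than powers of two erases $\frac12\log_2L+O(1)$ bits. Up to a vanishing error, the loss is the mean logarithm of the standard deviation of the backward error, plus the universal constant $(2-\gamma_e)/(2\ln2)\approx1.026$ bits. Neither the weights nor the rounding errors are assumed to be random. For independent weights obeying Benford's law, the growth continues at precision $p$ until $L\approx4^p$, when the whole significand is lost. In contrast, almost every single weight can be applied forever while erasing asymptotically at most half of the significand.

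## I. Introduction

Landauer's principle assigns a minimum energetic cost to each bit that a computation discards [1], [2]. D'Ambrosia, Daniels, DeWeese and Sahai [3] applied it to one-parameter linear regression on floating-point registers. Inference in their model is a multiplication by the learned slope. Their approximation to floating-point entropy is invariant under scaling [4], so it predicts zero cost for this step, and for any number of such steps. They note that the rounded map may nevertheless fail to be injective.

Here we ask how the exact cost of inference depends on depth. It could stay bounded, since the ideal map is invertible and alternating a rounded function with its rounded inverse soon stabilizes [5]. It could also grow linearly, since one layer can erase more than a quarter of a bit (Section III). We show that it grows by half a bit each time the depth doubles.

The merging of rounded orbits has been studied in several settings. By following differences between orbits, Guihéneuf [6] showed that the image density tends to zero for generic sequences of discretized volume-preserving linear maps. That result does not apply to prescribed weights or give an entropy. Norris and Turner [7] showed that compositions of independent, rotation-invariant, localized monotone circle maps converge to Arratia's coalescing Brownian flow [8]. For Collatz-type maps, Petojević and Tamura [9], extending work of Leen, obtained non-merging probabilities of order $L^{-1/2}$ without a leading constant. To our knowledge, the entropy loss of a chain of floating-point multiplications has not been determined before.

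Section III reduces the problem to maps of the integers. Section IV gives the main result, which covers every sequence of weights of bounded bit length and includes the additive constant. Section V treats depths exponential in the precision. Formal statements and proofs are in the appendices.

## II. Preliminaries

Throughout, $\log$ has base 2 and $\gamma_e$ is the Euler–Mascheroni constant.

### A. The Floating-point Chain

For $x\ne0$, the significand $m(x)\in[1,2)$ is $|x|$ divided by the appropriate power of two. At precision $p\ge2$, the number $x$ is representable if $m(x)$ is a multiple of $u\triangleq2^{1-p}$. The exponent is unbounded, so none of the loss comes from overflow or underflow. The map $Q$ rounds to the nearest representable number. Ties go either away from zero, as in [3], or to even, as in the IEEE default. Results hold for both rules unless we say otherwise.

Given $X\sim\mathcal N(0,\sigma^2)$ and nonzero weights $w_1,w_2,\dots$, define

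$$X_0=Q(X),\qquad X_k=Q(w_kX_{k-1}).\tag{1}$$

This is inference in a scalar linear network. With equal weights it also describes weight decay.

### B. Physical Implementation

We use the accounting convention of [2], [3]. Each layer is a cyclic device at temperature $T$ that keeps its weight and its output and resets everything else. Layer $k$ then costs at least $k_BT\ln2\,(H(X_{k-1})-H(X_k))$. Summing over the layers gives

$$\Delta E_{min}=k_BT\ln2\cdot\Lambda_{p,L},\qquad \Lambda_{p,L}\triangleq H(X_0)-H(X_L)=H(X_0\mid X_L).\tag{2}$$

When the weights are random, all entropies are conditioned on them. The loss $\Lambda_{p,L}$ is nonnegative and nondecreasing in $L$.

## III. The Fibers of Rounded Multiplication

### A. The Integer Model

Fix $b\ge2$. Call $w_k$ a *$b$-bit weight* if $|w_k|$ is a power of two times an odd integer $a_k$ with $3\le a_k<2^b$. Powers of two are left out because multiplication by them is exact.

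For a real input $x$, let $m_k=m(w_k\cdots w_1x)$ be the significands of the exact products, and put

$$\alpha_k\triangleq\frac{m_k}{m_{k-1}}=\frac{a_k}{2^{s_k}},\qquad c_k\triangleq\frac{m_0}{m_k}\in(\tfrac12,2).\tag{3}$$

Here $s_k$ is an integer with $1\le s_k\le b$. Near $x$, and away from exponent boundaries, the integer significands $n_k=m(X_k)/u$ obey $n_k=F_k(n_{k-1})$. For ties away from zero, $F_k(n)=\lfloor\alpha_kn+\frac12\rfloor$. For ties to even, $F_k(n)$ is $\alpha_kn$ rounded to an integer by that rule. We define these maps on all of $\mathbb Z$.

A *fiber* is a maximal set of inputs with a common output. Let $K$ be the size of the fiber of $F_L\circ\dots\circ F_1$ that contains $n_0$. The *backward error* $c_Ln_L-n_0$ is the change of input that would make the computed output exact. Both quantities are periodic in $n_0$, and we regard them as random variables by averaging over a period. Define

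$$V_L(x)\triangleq\operatorname{Var}(c_Ln_L-n_0).\tag{4}$$

By Lemma C.1, $V_L$ is of order $L$. For ties away from zero it equals

$$V_L(x)=\frac1{12}\sum_{k=1}^L\left(c_k^2-\frac{c_{k-1}^2}{a_k^2}\right).\tag{5}$$

Lemma C.5 shows that, as $p\to\infty$, $\Lambda_{p,L}$ converges to the average of $\log K$ over $n_0$ and $X$.

### B. A Single Layer

If $\alpha_1>1$, then $F_1$ is injective. If $\alpha_1<1$, it is onto and its fibers have one or two points, so a fraction $2(1-\alpha_1)$ of the inputs lose one bit. With $\mu=m(w_1)$, the second case occurs when $m(x)\ge2/\mu$, and then $\alpha_1=\mu/2$. Hence

$$\lim_{p\to\infty}\Lambda_{p,1}=(2-\mu)\,P\{m(X)\ge2/\mu\}.\tag{6}$$

This is the high-precision cost of the inference step in [3]. For $w_1=3$ it is about $0.29$ bits.

## IV. Landauer Cost for Arbitrary Fixed Weights

Our main result, Theorem C.6, states that as $L\to\infty$,

$$\boxed{\;\Lambda_{p,L}=\frac12\,\mathbb E[\log V_L(X)]+\kappa+o(1),\qquad\kappa\triangleq\frac{2-\gamma_e}{2\ln2}.\;}\tag{7}$$

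The error is uniform over all sequences of $b$-bit weights, all $\sigma>0$ and all $p\ge(b+1)L$. In particular $\Lambda_{p,L}=\frac12\log L+O_b(1)$. No choice of such weights avoids the cost, and extra precision does not remove it.

The constant $\kappa$ comes from the limiting law of the fiber size,

$$K/\sqrt{2V_L}\ \Longrightarrow\ \chi_3,\tag{8}$$

where $\chi_3$ has the Maxwell density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r>0$.

Suppose that one weight with odd part $a$ is repeated and ties go away from zero. Corollary C.7 then evaluates Eq. (7) as

$$\Lambda_{p,L}=\tfrac12\log L+\tfrac12\log(1-a^{-2})+\kappa_\sigma+o(1),\tag{9}$$

$$\kappa_\sigma\triangleq\kappa-\tfrac12\log(32\ln2)+\mathbb E[\log m(X)].\tag{10}$$

For every $\sigma$, the value of $\kappa_\sigma$ is $-0.71$ to two decimals.

The proof follows two orbits at a time. Rounding is monotone, so fibers are intervals. In a fiber of size $K$, exactly $(K-g)_+$ points remain in the fiber after a shift by $g$. Therefore

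$$P\{n_0\text{ and }n_0+g\text{ have the same output}\}=\mathbb E(1-g/K)_+.\tag{11}$$

Recovering interval lengths from a two-point function is the empty-interval method for coalescing diffusions [10], and $\chi_3$ is the size-biased form of the spacing law known there. A residue argument like that of Terras [11] shows that the rescaled gap between the two orbits is a martingale.

The difficulty is the variance of this martingale. When the gap is divisible by a high power of two, both orbits make the same rounding errors and the martingale stands still. The weights could conceivably keep steering the gap into such states. Lemma C.2 rules this out by counting the collisions of two independent copies of the gap, weighted by divisibility. It plays the role of the maximum-principle estimates used for balanced random walks [12], and it needs no lower bound on the one-step variance.

## V. Landauer Cost at Exponential Depth

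### A. Independent Weights

Now let the weights be real, independent of one another and of $X$, with $\log m(w_k)$ uniform on $[0,1)$. This is Benford's law, the customary model for significands [13]. Theorem D.1 shows that

$$\Lambda_{p,L}=\tfrac12\log L+\kappa_\sigma+o(1)\qquad\text{when }L\to\infty\text{ and }L4^{-p}\to0.\tag{12}$$

It also shows that for all $p$ and $L$,

$$\Lambda_{p,L}=\min\{\tfrac12\log L,\ p\}+O(1).\tag{13}$$

Thus $4^p$ invertible layers erase all but $O(1)$ bits of the input. In logarithmic coordinates this chain is a flow of the kind studied in [7]. Weak convergence of the flow does not control the logarithm of a small fiber, so we give a direct proof.

### B. A Repeated Weight

For a repeated weight $w$, the growth stops earlier. Write $\|\cdot\|$ for the distance to the nearest integer, and suppose that $\|j\log|w|\,\|\ge c_wj^{-\omega}$ for some $c_w>0$ and all integers $j\ge1$. By Theorem E.1,

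$$\sup_L\Lambda_{p,L}\le\frac{\omega}{\omega+1}\,p+O(1).\tag{14}$$

Almost every real $w$ satisfies the hypothesis for every $\omega>1$, so it never erases more than $(\frac12+o(1))p$ bits. Each $b$-bit weight satisfies it for some finite $\omega$. Consequently, Eq. (7) cannot hold for all weight sequences throughout the range of Eq. (12).

## VI. Discussion

Correctly rounded inference has an unbounded Landauer cost even when every layer is invertible in exact arithmetic. Eq. (7) ties this cost to a standard quantity of numerical analysis, the backward error.

The growth comes from rounding correctly after every layer. Multiplying the weights together first and rounding once costs $O(1)$ bits. So does emulating a logarithmic number system on the same registers. To see this, put $h=\ln2/\lfloor(\ln2)/u\rfloor$. Let each layer round $\ln|X_{k-1}|$ and $\ln|w_k|$ to multiples of $h$, add them, and store the rounded exponential with the correct sign. Storage changes the logarithm by less than $h/2$, so only the first layer merges inputs. The price is a worst-case error per layer about three times that of correct rounding.

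Two ranges remain open. For deterministic weights we prove Eq. (7) only when $L\le p/(b+1)$, and our result for independent weights uses real rather than $p$-bit weights. We also do not know whether Eq. (14) gives the true height of the plateau.

## References

[1] R. Landauer, "Irreversibility and heat generation in the computing process," *IBM J. Res. Dev.*, vol. 5, pp. 183–191, 1961.

[2] D. H. Wolpert, "The stochastic thermodynamics of computation," *J. Phys. A*, vol. 52, 193001, 2019.

[3] S. H. D'Ambrosia, S. M. Daniels, M. R. DeWeese, and A. Sahai, "The thermodynamic costs of simple linear regression," arXiv:2605.19195, 2026.

[4] S. M. Daniels, S. H. D'Ambrosia, M. R. DeWeese, and A. Sahai, "The entropy of floating-point numbers," arXiv:2605.11546, 2026.

[5] H. G. Diamond, "Stability of rounded off inverses under iteration," *Math. Comp.*, vol. 32, pp. 227–232, 1978.

[6] P.-A. Guihéneuf, "Spatial discretizations of generic dynamical systems," arXiv:1603.06480, 2016.

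[7] J. Norris and A. Turner, "Weak convergence of the localized disturbance flow to the coalescing Brownian flow," *Ann. Probab.*, vol. 43, pp. 935–970, 2015.

[8] R. Arratia, "Coalescing Brownian motions on the line," Ph.D. dissertation, Univ. of Wisconsin, 1979.

[9] A. Petojević and S. Tamura, "Coalescence of orbits, natural density of invariant sets and primes for Collatz-type maps," arXiv:2611.39424, 2026.

[10] C. R. Doering and D. ben-Avraham, "Interparticle distribution functions and rate equations for diffusion-limited reactions," *Phys. Rev. A*, vol. 38, 3035, 1988.

[11] R. Terras, "A stopping time problem on the positive integers," *Acta Arith.*, vol. 30, pp. 241–252, 1976.

[12] G. F. Lawler, "Weak convergence of a random walk in a random environment," *Comm. Math. Phys.*, vol. 87, pp. 81–87, 1982.

[13] R. W. Hamming, "On the distribution of numbers," *Bell Syst. Tech. J.*, vol. 49, pp. 1609–1625, 1970.

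[14] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, pp. 620–628, 1974.

[15] T. Miernowski, "Discrétisations des homéomorphismes du cercle," *Ergodic Theory Dynam. Systems*, vol. 26, 2006.

[16] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.

## Appendix A: Summary Table

| Result | Weights | Range | Proved in |
|---|---|---|---|
| Eq. (6) | one $b$-bit weight | $L=1$, $p\to\infty$ | Sec. III-B, Lemma C.5 |
| Eqs. (7), (8) | any $b$-bit sequence | $L\to\infty$, $p\ge(b+1)L$ | Theorem C.6 |
| Eq. (9) | one repeated $b$-bit weight, ties away | as above | Corollary C.7 |
| Eq. (12) | independent Benford | $1\ll L\ll4^p$ | Theorem D.1 |
| Eq. (13) | independent Benford | all $p$, $L$ | Theorem D.1 |
| Eq. (14) | one repeated Diophantine weight | all $p$, $L$ | Theorem E.1 |

Below, $c$ and $C$ are positive constants that may change from line to line. In Appendix C they depend only on $b$. In Appendix D they are absolute.

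## Appendix B: From Merging Probabilities to Entropy

Let $\psi(y)=\ln Q(e^y)$ and $\delta(y)=\psi(y)-y$. The function $\psi$ is nondecreasing, $\delta$ has period $\ln2$, and $|\delta|<u/2$. Distinct values of $\psi$ are at least $u/2$ apart. We call the fibers of $\psi$ *cells*. Their lengths lie in $[u/2,u]$. Except for the cells of powers of two, the cell containing $\ln x$ has length $(1+O(u))u/m(x)$.

Put $U=\ln|X|$. Let $I_k$ be the interval of all $y$ for which the input $e^y$ produces the same $|X_k|$ as $X$ does. Each rounding moves the logarithm by at most $u/2$, and doubling the input doubles the output. Hence $|I_k|\le\min\{(k+1)u,\ln2\}$.

**Lemma B.1 (Entropy loss as a ratio of lengths).** *For any nonzero real weights, with absolute implied constants,*

$$\Lambda_{p,L}=\mathbb E\log\frac{|I_L|}{|I_0|}+O\Big(\sqrt{\mathbb E|I_L|^2}\Big),\qquad H(X_0)=p+O(1).$$

*Proof.* The density of $U$ is $q(y)=\sqrt{2/\pi}\,(e^y/\sigma)\exp(-e^{2y}/2\sigma^2)$. Changing $\sigma$ only translates it. On $I_k$ we have $|(\ln q)'|\le1+4X^2/\sigma^2$. The sign of $X_k$ is an independent fair bit, so

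$$H(X_k)=1-\mathbb E\log\int_{I_k}q=1-\mathbb E\log q(U)-\mathbb E\log|I_k|+O\big(\mathbb E[|I_k|(1+X^2/\sigma^2)]\big).$$

Take $k=0$ and $k=L$, and use the Cauchy–Schwarz inequality and $I_0\subseteq I_L$. ∎

We use the following case of the martingale invariance principle [14, Thm. 3.2]. Consider a sequence of martingales started at zero whose increments are bounded by constants tending to zero. Index each by a deterministic, nondecreasing, right-continuous, integer-valued clock on $[0,1]$ that starts at zero. Suppose that for every $s$, the sum of squared increments up to clock time $s$ tends to $s$ in probability. Then the martingales converge weakly to standard Brownian motion.

**Lemma B.2 (Maxwell law for fiber sizes).** *Let $L\to\infty$ along a sequence. For each $L$, let $K\ge\frac12$ be a random variable, and let $0=V_0<\dots<V_L$ be numbers with $c\le V_k-V_{k-1}\le1$. Suppose that for each integer $g\ge1$ there is a nonnegative martingale $(Y_k)$ with $Y_0=g$, increments bounded by $2$, and first zero $\tau$, such that:*

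*(i) $P\{\tau\le L\}=\mathbb E(1-g/K)_+$;*

*(ii) $P\{\tau>L\}\le C/\sqrt L$ when $g=1$;*

*(iii) whenever $g=O(\sqrt L)$,*

$$\frac1L\max_{j\le\min(\tau,L)}\Big|\sum_{k=1}^j(Y_k-Y_{k-1})^2-2V_j\Big|\to0\quad\text{in probability}.$$

*Then $K/\sqrt{2V_L}\Rightarrow\chi_3$ and $\mathbb E\log K=\frac12\log V_L+\kappa+o(1)$.*

*Proof.* Put $\rho=\sqrt{2V_L}$ and $R=K/\rho$. By (i) and (ii),

$$\mathbb E[1/K]\le2\,\mathbb E\min(1,1/K)\le C/\sqrt L.$$

By (i) and Chebyshev's inequality, $P\{K\ge2g\}\le2P\{Y_L=0\}\le8L/g^2$. These two bounds make $\log R$ uniformly integrable.

Fix $t>0$ and take $g=\lceil t\rho\rceil$. Define $\tilde Y$ by following $Y$ up to time $\tau$ and then using increments $\pm\sqrt{2(V_k-V_{k-1})}$ with independent fair signs. By (iii), the invariance principle applies to $(\tilde Y-g)/\rho$ with the clock $s\mapsto\max\{j:V_j\le sV_L\}$. Since $\{\tau\le L\}=\{\min_{j\le L}\tilde Y_j\le0\}$, the reflection principle gives

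$$\mathbb E(1-t/R)_+=P\{\tau\le L\}+O(\mathbb E[1/K])\ \to\ \sqrt{2/\pi}\int_t^\infty e^{-r^2/2}\,dr.$$

Integration by parts identifies this limit with $\mathbb E(1-t/\chi_3)_+$. The span of the functions $z\mapsto(1-tz)_+$ contains every continuous piecewise linear function with compact support in $(0,\infty)$. Hence $1/R\Rightarrow1/\chi_3$. Uniform integrability now gives

$$\mathbb E\ln R\to\mathbb E\ln\chi_3=\frac12\Big(\ln2+\frac{\Gamma'(3/2)}{\Gamma(3/2)}\Big)=1-\frac{\gamma_e}2-\frac{\ln2}2.$$

Add $\ln\rho$ and divide by $\ln2$. ∎

## Appendix C: Computing the Cost for Fixed Weights

Fix an infinite sequence of $b$-bit weights and an input $x$. Put $d=1$ for ties away from zero and $d=2$ for ties to even. In both cases

$$F_k(n+d2^{s_k})=F_k(n)+da_k.\tag{15}$$

The error $e_k(n)=F_k(n)-\alpha_kn\in[-\frac12,\frac12]$ therefore has period $d2^{s_k}$, and $F_k$ extends continuously to the 2-adic integers. To handle all depths at once, we take $n_0$ uniform (Haar) on the 2-adic integers. For a function whose period is a power of two, the expectation is just the average over one period.

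Let $S_k=s_1+\dots+s_k$, and let $\mathcal F_k$ be generated by $n_0\bmod d2^{S_k}$. For an integer $g\ge0$, let $n_k'$ be the orbit of $n_0+g$. The gap $g_k=n_k'-n_k$ is an ordinary nonnegative integer. Define

$$Y_k=c_kg_k,\qquad\xi_k=e_k(n_{k-1})-\bar e_k,\qquad\xi_k'=e_k(n_{k-1}')-\bar e_k,$$

where $\bar e_k$ is the mean of $e_k$ over its period. Then $Y_k-Y_{k-1}=c_k(\xi_k'-\xi_k)$, which is at most $2$ in absolute value.

**Lemma C.1 (Structure of the rounding errors).**

*(a) Given $\mathcal F_k$, each of $n_k$ and $n_k'$ is uniform on a known residue class modulo $d$. The pair $Z_k=(g_k,\,n_k\bmod d)$ is a time-inhomogeneous Markov chain.*

*(b) Both $\xi_k$ and $\xi_k'$ are martingale differences for $(\mathcal F_k)$, so $Y_k$ is a martingale.*

*(c) $P\{n_k\equiv0\bmod d\mid\mathcal F_{k-1}\}\ge\frac12$.*

*(d) $V_k-V_{k-1}=c_k^2\,\mathbb E\xi_k^2\in[c,1]$, and Eq. (5) holds when $d=1$.*

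*Proof.* (a) By Eq. (15), adding $jd2^{S_k}$ to $n_0$ leaves the first $k$ errors of both orbits unchanged. It adds $jda_1\cdots a_k$ to both $n_k$ and $n_k'$. The product $a_1\cdots a_k$ is odd, so multiplication by it preserves the uniform law of $j$. The future of both orbits depends only on $n_k$ and $g_k$, which gives the Markov property.

(b) By (a), it suffices that $e_k$ has mean $\bar e_k$ on each class modulo $d$. This is trivial for $d=1$. For $d=2$, the function $e_k$ is odd and each class is invariant under negation, so all these means vanish.

(c) Only $d=2$ needs proof. A tie produces an even result. The shift $n\mapsto n+2^{s_k}$ preserves the parity of $n$ and adds the odd integer $a_k$ to $\alpha_kn$. So when there is no tie, the result is even with probability exactly $\frac12$.

(d) The backward error equals $\sum_{k\le L}c_ke_k(n_{k-1})$, so (b) gives the formula for the increments. The upper bound follows from $\mathbb E\xi_k^2\le\frac14$.

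For $d=1$, the error is uniform on $2^{s_k}$ points with spacing $2^{-s_k}$. Thus $\mathbb E\xi_k^2=(1-4^{-s_k})/12\ge\frac1{16}$, and $2^{-s_k}c_k=c_{k-1}/a_k$ gives Eq. (5).

For $d=2$, an even input produces a tie with probability at most $\frac12$. By the proof of (c), each $n_k$ is then odd with probability at least $\frac18$. On odd inputs $|e_k|\ge2^{-b}$, so $\mathbb E\xi_k^2\ge4^{-b}/8$. ∎

The next lemma is the central estimate. It shows that the gap cannot spend much of its time in any sparse set of nonzero values, even a set that changes with time.

**Lemma C.2 (Occupation bound).** *Start $Z$ from any state at any time $k_0$. Let $N,G\ge1$ be integers, and let $k$ range over $k_0\le k<k_0+N$. For functions $B_k$ with values in $[0,1]$, put $\beta=\frac1{NG}\sum_k\sum_{g=1}^GB_k(g)^2$. Then*

$$\frac1N\sum_k\mathbb E\big[B_k(g_k);\,1\le g_k\le G\big]\le C\Big(\frac G{\sqrt N}\Big)^{1/2}\beta^{1/4}.$$

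*Proof.* Run two independent copies of the chain from the given state. Call $k$ a *collision* if their gaps at time $k$ are equal and nonzero. Call a collision *quiet* if, in both copies, the next gap is determined by the current state. Otherwise call it *active*.

We first count active collisions. Let $D_k$ be the difference between the two copies of $Y_k$. It is a martingale started at zero with increments bounded by $4$. So $|D_k|$ is a submartingale and $\mathbb E|D_{k_0+N}|\le4\sqrt N$.

Given $Z_k$, the next gap is a function of $2^{s_{k+1}}\le2^b$ equally likely residues. If it is not constant, none of its values has probability above $1-2^{-b}$. At an active collision, the independent copies therefore separate with probability at least $2^{-b}$. When they do, $|D|$ moves from $0$ to at least $\frac12$. Hence

$$\mathbb E\,\#\{\text{active collisions}\}\le2^{b+3}\sqrt N.\tag{16}$$

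Next let $\nu(g)$ be the exponent of the largest power of two dividing $g$. At a quiet collision, the martingale property forces both gaps to move to $\alpha_{k+1}g_k$. The next time is thus again a collision, and $\nu$ has dropped by $s_{k+1}\ge1$.

The collisions consequently split into runs of consecutive times. Each run ends at an active collision or at the final time, and $\nu$ strictly decreases along it. The sum of $(1+\nu(g_k))^{-2}$ over one run is therefore at most $\pi^2/6$. Write $P_k(g)=P\{g_k=g\}$. Taking expectations and using Eq. (16) gives

$$\sum_k\sum_{g\ge1}\frac{P_k(g)^2}{(1+\nu(g))^2}\le C\sqrt N.$$

Also $\sum_{g=1}^G(1+\nu(g))^4\le G\sum_{j\ge0}(1+j)^42^{-j}\le CG$. Hölder's inequality with exponents $2,4,4$, together with $B_k^4\le B_k^2$, yields

$$\sum_k\sum_{g=1}^G\frac{P_k(g)}{1+\nu(g)}\cdot(1+\nu(g))\cdot B_k(g)\le CN^{1/4}(NG)^{1/4}(\beta NG)^{1/4}.$$

Divide by $N$. ∎

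**Lemma C.3 (Survival of neighboring inputs).** *If $g_0=1$, then $P\{g_L\ne0\}\le C/\sqrt L$.*

*Proof.* Let $\tau_G$ be the exit time of the gap from $[1,G]$. Apply Lemma C.2 with $B_k\equiv1$ and with $N$ a large constant multiple of $G^2$. From any state and time, the gap stays in $[1,G]$ for $N$ steps with probability at most $\frac12$. By the Markov property, the expected time to exit is at most $CG^2$.

Now start from $g_0=1$. Since $g_k\le2Y_k$, the maximal inequality gives $P\{\sup_kg_k>G\}\le2/G$. The difference $\tau_{2^j}-\tau_{2^{j-1}}$ vanishes unless the gap exceeds $2^{j-1}$. The strong Markov property therefore gives

$$\mathbb E\tau_{2^J}\le C+\sum_{j=1}^J2^{2-j}\cdot C4^j\le C2^J.$$

Hence $P\{g_L\ne0\}\le C2^J/L+2^{1-J}$. Choose $2^J\in[\sqrt L,2\sqrt L)$. ∎

**Lemma C.4 (Quadratic variation of the gap).** *Condition (iii) of Lemma B.2 holds, uniformly in the weights and in $x$.*

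*Proof.* Put $\zeta_k=c_k^2\big((\xi_k'-\xi_k)^2-2\mathbb E\xi_k^2\big)$, so that $|\zeta_k|\le4$. The quantity inside the absolute value in (iii) is $\sum_{k\le j}\zeta_k$. Fix an integer $\ell$ and define

$$A_k=\frac1\ell\sum_{i=1}^\ell\zeta_{k+i},\qquad B_k(g)=\frac14\max_{r\bmod d}\mathbb E\big[\,|A_k|\ \big|\ Z_k=(g,r)\big].$$

By Eq. (15), $B_k$ has period $2^{b\ell+1}$. We claim that the mean of $B_k^2$ over a period is at most $C/\ell$.

Fix $r$. Averaging $g$ over a period amounts to taking $n_k$ uniform on its class and $n_k'$ uniform and independent of $n_k$. Work under this auxiliary law, and condition on the errors and residues modulo $d$ of both orbits up to a time $i\ge k$. As in Lemma C.1(a), $n_i$ and $n_i'$ are then independent and uniform on their classes. For $j>i$, the product $\xi_j\xi_j'$ thus has conditional mean zero.

By Lemma C.1(c), the residue modulo $d$ of a single orbit is a Markov chain that contracts total variation by at least a factor $2$ at each step. So the conditional means of $\xi_j^2$ and $\xi_j'^2$ are within $C2^{i-j}$ of the number $\mathbb E\xi_j^2$ used to define $\zeta_j$. Under the auxiliary law it follows that $|\mathbb E\zeta_i\zeta_j|\le C2^{i-j}$ for $k<i<j$, and hence $\mathbb EA_k^2\le C/\ell$. Jensen's inequality and a sum over $r$ prove the claim.

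Return to the original law. The sums $\sum_{k=1}^j\zeta_k$ and $\sum_{k=0}^{j-1}A_k$ differ by at most $8\ell$. Since $g_k\ne0$ for $k<\tau$,

$$\mathbb E\max_{j\le\min(\tau,L)}\Big|\sum_{k=1}^j\zeta_k\Big|\le8\ell+4\sum_{k=0}^{L-1}\mathbb E[B_k(g_k);\,g_k\ne0].\tag{17}$$

Take $G=\lceil\ell^{1/4}\sqrt L\rceil$. Once $G\ge2^{b\ell+1}$, the claim gives $\beta\le C/\ell$ in Lemma C.2. Gaps in $[1,G]$ then contribute at most $CL\ell^{-1/8}$ to Eq. (17). Larger gaps contribute $O(L\ell^{-1/4})$, because $P\{g_k>G\}\le2g_0/G$ and $g_0=O(\sqrt L)$. Divide by $L$, let $L\to\infty$, and then let $\ell\to\infty$. ∎

**Lemma C.5 (Return to finite precision).** *Let $\lambda_L(x)$ be the mean of $\log K$ in the integer model at $x$. If $p\ge bL+2$, then*

$$|\Lambda_{p,L}-\mathbb E\lambda_L(X)|\le CL^22^{bL-p}.$$

*Proof.* Put $\varepsilon=2^{bL+1}u$. Split the positive floating-point numbers of each exponent into runs of $2^{bL+1}$ consecutive values. Call the union of the cells of one run a *block*. A block is an interval of length at most $\varepsilon$.

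Call a block *good* if $y+\ln|w_1\cdots w_k|$ is farther than $\varepsilon$ from $(\ln2)\mathbb Z$ for all $y$ in the block and all $0\le k\le L$. The density $q$ is unimodal, so its total variation is an absolute constant. Thus $U\bmod\ln2$ has bounded density, and the blocks that are not good have total probability $O(L\varepsilon)$.

Suppose that $U$ lies in a good block. The integers $s_k$ are constant on the block. The floating-point numbers in the fiber of $|X_0|$, and the two adjacent to that fiber, have logarithms within $(L+2)u$ of $U$. Rounding moves their orbits by at most $Lu/2$ more. Since $(3L/2+2)u\le\varepsilon$, these orbits have the same exponents as the exact orbit of $|X|$, both before and after each rounding. They therefore follow the maps $F_k$. So $I_L$ consists of exactly $K$ cells, and $\log(|I_L|/|I_0|)=\log K+O(\varepsilon)$.

Now replace the conditional law of $n_0$ on each good block by the uniform law. This costs $O(\varepsilon)$ in total variation, because $q$ has bounded variation and the cell lengths in a good block agree up to a factor $1+O(\varepsilon)$. Each block contains a whole number of periods of $K$, so the uniform average of $\log K$ is $\lambda_L$.

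Finally, the backward error is at most $L$ in absolute value, so $K\le2L+1$. Both $\log K$ and $\log(|I_L|/|I_0|)$ thus lie in $[0,\log(2L+2)]$. With Lemma B.1, the total error is $O(L\varepsilon\log(2L+2))$. ∎

**Theorem C.6 (Landauer cost of an arbitrary chain).** *Fix $b$ and either tie rule. As $L\to\infty$, Eq. (8) holds along every choice of $b$-bit weight sequences and inputs $x$, which may vary with $L$. Eq. (7) holds uniformly over these weights, over $\sigma>0$ and over $p\ge(b+1)L$.*

*Proof.* Lemma C.1 supplies the martingales and the numbers $V_k$ required by Lemma B.2. Conditions (i), (ii) and (iii) are Eq. (11), Lemma C.3 and Lemma C.4. This proves Eq. (8). It also gives $\lambda_L(x)-\frac12\log V_L(x)\to\kappa$ along every choice of weights and inputs, and hence uniformly. For $p\ge(b+1)L$, the error in Lemma C.5 is $O(L^22^{-L})$. ∎

**Corollary C.7 (One repeated weight).** *Let every $w_k$ equal a fixed $b$-bit weight with odd part $a$, and let ties go away from zero. Then Eq. (9) holds as $L\to\infty$ with $p\ge(b+1)L$.*

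*Proof.* Since $\log a$ is irrational, $\log m_k$ is equidistributed in $[0,1)$. The average of $m_k^{-2}$ therefore tends to $\int_0^14^{-t}dt=3/(8\ln2)$. By Eq. (5),

$$\frac{V_L(x)}L\to\frac{m(x)^2(1-a^{-2})}{32\ln2}.$$

Substitute this into Eq. (7), using bounded convergence. ∎

To evaluate $\kappa_\sigma$, use $\big|\mathbb E|X|^{it}\big|=\cosh(\pi t/2)^{-1/2}$ in the Fourier series of the fractional part of $\log|X|$. This gives

$$\Big|\mathbb E\log m(X)-\frac12\Big|\le\sum_{j\ge1}\frac1{\pi j\sqrt{\cosh(\pi^2j/\ln2)}}<10^{-3}.$$

## Appendix D: Computing the Cost for Independent Weights

**Theorem D.1 (Growth until complete erasure).** *For the independent Benford weights of Section V-A, Eqs. (12) and (13) hold uniformly in $\sigma$.*

*Proof.* First let $L\to\infty$ with $u\sqrt L\to0$. Put $\theta_k=\ln|w_k|$, which is uniform modulo $\ln2$. Logarithms of magnitudes evolve by $y_k=\psi(y_{k-1}+\theta_k)$.

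*a) Fibers and gaps.* Let $J$ be the fiber of $y_0\mapsto y_L$ through a given point, and put $K=|J|/u\ge\frac12$. The partition into fibers is periodic. Its law is translation invariant because $\theta_1$ is uniform modulo the period. So the law of $K$ does not depend on the given point.

For two orbits started at distance $gu$, put $Y_k=(y_k'-y_k)/u$. Averaging the starting point over a period gives condition (i) of Lemma B.2. Moreover,

$$Y_k-Y_{k-1}=\frac{\delta(z+uY_{k-1})-\delta(z)}u,\qquad z=y_{k-1}+\theta_k,$$

and $z$ is uniform modulo $\ln2$ given the past. Hence $Y$ is a nonnegative martingale with increments bounded by $1$. Its nonzero values are at least $\frac12$.

*b) The conditional variance.* Let $v(G)$ be the variance of an increment from $Y_{k-1}=G$, where $\frac12\le G\le1/(2u)$. Put $r=e^{uG}$ and $\lambda=(r-1)/u\ge G$. Let $\phi(t)=\{t\}(1-\{t\})$, where braces denote the fractional part. We claim that

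$$v(G)=\frac1{\ln2}\int_1^2\phi(\lambda x)\,\frac{dx}{x^3}+O(uG).\tag{18}$$

Let $\Delta(t)$ be the integer nearest to $t$, minus $t$. For $1\le x<2$ we have $\delta(\ln x)/u=\Delta(x/u)/x+O(u)$. Discarding the range $x\ge2/r$ and replacing $1/(rx)$ by $1/x$ each cost $O(uG)$. So

$$v(G)=\frac1{\ln2}\int_1^{2/r}\big(\Delta(x/u+\lambda x)-\Delta(x/u)\big)^2\frac{dx}{x^3}+O(uG).$$

On an interval of length $u$, the term $\lambda x$ varies by $O(uG)$. Since $\Delta$ has bounded variation on its period, we may freeze $\lambda x$ and $x^{-3}$ on each such interval at a total cost of $O(uG)$. The identity $\int_0^1(\Delta(s+t)-\Delta(s))^2ds=\phi(t)$ then leaves a Riemann sum for the integral in Eq. (18), again with error $O(uG)$. This proves the claim.

The integral in Eq. (18) is continuous and positive for $\lambda>0$, and it tends to $\frac16\cdot\frac38$ as $\lambda\to\infty$. Hence $v(G)\ge c$ for $\frac12\le G\le c/u$. Also $v(G)\to2v_*$ when $G\to\infty$ and $uG\to0$, where $v_*=1/(32\ln2)$. Set $V_j=v_*j$.

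*c) Condition (ii).* Start from $Y_0=1$, and let $\tau'$ be the exit time from $(0,\sqrt L]$. Optional stopping gives

$$c\,\mathbb E\tau'\le\mathbb EY_{\tau'}^2\le(\sqrt L+1)\,\mathbb EY_{\tau'}=\sqrt L+1.$$

Thus $P\{\tau>L\}\le P\{\tau'>L\}+P\{Y_{\tau'}>\sqrt L\}\le C/\sqrt L$.

*d) Condition (iii).* Fix $A\ge1$. The submartingale $(2A-Y_k)_+^2$ is bounded by $4A^2$. Its conditional increment is $v(Y_k)\ge c$ whenever $0<Y_k\le A$. So the expected number of such times is $O(A^2)$.

If $g=O(\sqrt L)$, the maximal inequality gives $u\sup_kY_k\to0$ in probability. Letting $L\to\infty$ and then $A\to\infty$, we obtain

$$\frac1L\sum_{k<\min(\tau,L)}|v(Y_k)-2v_*|\to0\quad\text{in probability}.$$

The sum of squared increments differs from the sum of conditional variances by a martingale with bounded increments. By Doob's inequality its maximum is $O(\sqrt L)$ in mean. This proves (iii).

*e) Eq. (12).* Lemma B.2 gives $\mathbb E\log K=\frac12\log(v_*L)+\kappa+o(1)$. Take $J$ to be the fiber through $\psi(U)$, so that $I_L=\psi^{-1}(J)$. The lengths of $I_L$ and $J$ differ by at most $u$, and both are at least $u/2$. Hence

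$$\mathbb E\Big|\log\frac{|I_L|}{|J|}\Big|\le C\,\mathbb E[1/K]\to0.$$

Also $\mathbb E|I_L|^2\to0$, because $|I_L|\le\ln2$ and $uK\to0$ in probability. Finally, $\mathbb E\log(u/|I_0|)=\mathbb E\log m(X)+O(u)$. Lemma B.1, averaged over the weights, gives Eq. (12).

*f) Eq. (13).* By Eq. (12), there are constants $L_0$ and $\epsilon>0$ such that $\Lambda_{p,L}=\frac12\log L+O(1)$ for $L_0\le L\le\epsilon4^p$. The remaining cases follow from monotonicity in $L$ and from $0\le\Lambda_{p,L}\le H(X_0)=p+O(1)$. ∎

## Appendix E: Bounding the Cost of a Repeated Weight

Diophantine conditions have been used before to show that discretized circle maps have long cycles [15]. The same mechanism bounds their fibers.

**Theorem E.1 (Plateau for a repeated weight).** *Let every $w_k$ equal $w$, and suppose that $\|j\log|w|\,\|\ge c_wj^{-\omega}$ for all integers $j\ge1$. Then Eq. (14) holds, with a constant depending only on $c_w$ and $\omega$.*

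*Proof.* Put $M=\lfloor(c_w/u)^{1/(\omega+1)}\rfloor$. We may assume that $M\ge1$, since otherwise $p$ is bounded. By Dirichlet's theorem there are integers $1\le j\le M$ and $r$ such that $\eta=j\ln|w|-r\ln2$ satisfies $|\eta|\le(\ln2)/M$. The hypothesis gives $|\eta|\ge ju\ln2>ju/2$.

Let $f(y)=\psi(y+\ln|w|)$ and $\Phi(y)=f^j(y)-r\ln2$. The maps $f$ and $\Phi$ commute, and $|\Phi(y)-y-\eta|\le ju/2$. Hence $\Phi$ moves every point strictly in the direction of $\eta$, by less than $2|\eta|$. For all $y$ and $L$,

$$f^L(\Phi(y))=\Phi(f^L(y))\ne f^L(y).$$

Fibers of $f^L$ are intervals, so none is longer than $2|\eta|$. Each output therefore comes from at most $1+4|\eta|/u=O(u^{-\omega/(\omega+1)})$ floating-point inputs. The logarithm of this number bounds $H(X_0\mid X_L)$. ∎

For almost every real $w$, the Borel–Cantelli lemma gives the hypothesis for every $\omega>1$. For a $b$-bit weight it follows from Baker's theorem [16, Thm. 3.1]: for odd $a\ge3$, there is a constant $C_a$ such that $|j\ln a-r\ln2|>\max(2,j,|r|)^{-C_a}$ for all integers $j\ge1$ and $r$.
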